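# Bayes minimax estimation under the harmonic prior for log-concave spherically symmetric samples in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fourdrinier, Mezoued and Strawderman [13] proved minimaxity of Bayes estimators of a location vector $\theta\in\mathbb R^p$, under certain power priors $\|\theta\|^{-2k}$, for one observation from a light-tailed spherically symmetric density. We consider $n$ independent observations, for which the likelihood is in general no longer spherically symmetric.

We show that there is an absolute constant $p_0$ such that, for $p\ge p_0$, for every known log-concave spherically symmetric density and for every $n$, the Bayes estimator under the harmonic prior $\|\theta\|^{2-p}$ is minimax and admissible under quadratic loss. We also determine its risk. At every $\theta$, its improvement over the Pitman estimator equals the Bayes improvement under the prior $N(0,\|\theta\|^2I/p)$, up to a relative error $O(p^{-1/2}\log^{36}p)$ which is uniform in $\theta$, $n$ and the density. Minimaxity extends to nearby exponents and to regression with log-concave errors and a rotation invariant random design. The constant $p_0$ is not computed. In each fixed dimension $p\ge3$, for a log-concave spherically symmetric density with finite Fisher information, we prove minimaxity under each superharmonic power prior when $n$ is large enough.

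**AMS 2000 subject classifications:** Primary 62C10, 62C20; secondary 62C15.

**Keywords and phrases:** Bayes estimators, minimax estimators, Pitman estimator, harmonic prior, power priors, log-concave densities.

## Contents

1. Introduction
2. A conditional form of the risk
3. Generalized Bayes estimators
4. Bayes minimax estimators
5. Examples of sampling densities
6. Concluding remarks

Appendix

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^p$, $p\ge3$, with common density

$$f(\|x-\theta\|^2), \tag{1.1}$$

where $f$ is known and $x\mapsto f(\|x\|^2)$ is log-concave. An estimator $\delta$ of $\theta$ has risk $\mathcal R(\theta,\delta)=E_\theta\|\delta-\theta\|^2$. Denote by $\delta_k$ the posterior mean under the prior

$$\pi_k(\theta)=\|\theta\|^{-2k},\qquad 0\le k\le p/2-1. \tag{1.2}$$

Thus $\delta_0$ is the Pitman estimator, which is minimax with constant risk $R_0$, and $k=p/2-1$ gives the harmonic prior. In the normal case, $\delta_{p/2-1}$ is minimax (Stein [21]) and admissible (Brown [5]).

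Outside the normal case, minimaxity under such priors has been studied for $n=1$. Fourdrinier and Strawderman [14] and Fourdrinier, Mezoued and Strawderman [12] work within the Berger class. Maruyama and Takemura [18] treat the harmonic prior under monotonicity and moment conditions. In [13], the Berger condition is removed by adapting the method of Brandwein and Strawderman [2], for $k$ in a neighborhood of $0$ which excludes the harmonic prior.

These arguments need a likelihood which is a function of the distance from $\theta$ to one point. For $n\ge2$ and a non-normal $f$, this is in general false. For instance, with the uniform distribution on a ball, the likelihood is the indicator of an intersection of $n$ random balls. The Pitman estimator is still inadmissible (Brown [4]), and it can be improved by treating it as a single spherical observation (Brandwein [1]). But this discards the configuration of the sample, and it gives no information on the Bayes estimator.

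In this paper, we evaluate the risk of the Bayes estimator itself. Let $B(t)$ be the Bayes risk of the prior $N(0,tI)$, with $B(0)=0$. For $p$ larger than an absolute constant $p_0$, we prove that

$$\left|\frac{R_0-\mathcal R(\theta,\delta_{p/2-1})}{R_0-B(\|\theta\|^2/p)}-1\right|\le \frac{K\log^{36}p}{\sqrt p}\le\frac14 \tag{1.3}$$

for all $\theta$, all $n$ and all $f$ as in (1.1), where $K$ is absolute. The denominator tends to $0$ as $\|\theta\|\to\infty$, so an additive approximation of the risk would not give minimaxity. The relative approximation (1.3) gives it exactly. It also shows that, under every prior $N(0,tI)$, the harmonic prior obtains all but a vanishing fraction of the largest possible improvement.

The main step, Theorem 4.1, uses no symmetry of the errors. It concerns the mean of the risk over a sphere, for an arbitrary log-concave error density. Means with respect to $N(0,tI)$ go back to Efron and Morris [11]. For normal errors with unequal variances, they are studied by Morris and Lysy [19] for the harmonic prior, and by Maruyama, Brown and George [17] for a prior depending on the variances. Kobayashi and Komaki [16] average over rotation invariant covariance matrices in normal prediction. We know of no earlier minimaxity result for the harmonic prior which covers independent non-normal samples of arbitrary size.

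In Section 2, we condition on the configuration of the sample. In Section 3, we state four lemmas on the Bayes estimators. Section 4 contains the main results, including one for fixed $p\ge3$ and large $n$. Section 5 gives examples, and Section 6 describes what remains open. The technical proofs are in the Appendix.

## 2. A conditional form of the risk

By a *spherical log-concave model* we mean an observation $(X,A)$, with $X=\theta+Z$, such that

(i) the law of $(Z,A)$ does not depend on $\theta$, and $R_0=E\|Z\|^2<\infty$;

(ii) given $A$, the vector $Z$ has a log-concave density $g_A$ with mean $0$;

(iii) for every orthogonal matrix $O$, the random densities $g_A(O\,\cdot)$ and $g_A$ have the same law.

The sample (1.1) has this form, with $X=\delta_0$, $A=(X_i-X_1)_{i\le n}$ and

$$g_A(z)\propto\prod_{i=1}^n f(\|X_i-\delta_0+z\|^2).$$

In that case $Z=X_1-\theta-E[X_1-\theta\mid A]$ has moments of all orders.

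Now fix a log-concave density $g$ with mean $0$ and covariance matrix $\Sigma$, and put $T=\operatorname{tr}\Sigma$. Let $Z\sim g$. Independently of $Z$, let $G\sim N(0,I)$ and let $U$ be uniform on the unit sphere. Write $\varphi_t$ for the $N(0,tI)$ density and $m_t=g*\varphi_t$. For one observation $x$ with error density $g$, the posterior means under $\pi_k$ and $\varphi_t$ are $x-u(x)$ and $x-u_t(x)$, where

$$u(x)=\frac{\int z\,\pi_k(x-z)g(z)\,dz}{\int \pi_k(x-z)g(z)\,dz},\qquad u_t(x)=\frac{\int z\,\varphi_t(x-z)g(z)\,dz}{m_t(x)}.$$

These functions are continuous, since $g$ is bounded and decays exponentially. Define the two improvements

$$D_g(s)=T-E\|Z-u(Z+sU)\|^2, \tag{2.1}$$

$$\Gamma_g(t)=T-E\|Z-u_t(Z+\sqrt t\,G)\|^2=E\|u_t(Z+\sqrt t\,G)\|^2, \tag{2.2}$$

with $\Gamma_g(0)=T$.

**Proposition 2.1.** *In a spherical log-concave model,*

$$R_0-\mathcal R(\theta,\delta_k)=E\,D_{g_A}(\|\theta\|)\quad\text{and}\quad R_0-B(t)=E\,\Gamma_{g_A}(t).$$

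*Proof.* As $A$ is ancillary, posterior means are computed from $g_A$. This gives the second identity. The conditional risk of $\delta_k$ is unchanged when $g_A$ and $\theta$ undergo the same rotation. By (iii), $\mathcal R(\theta,\delta_k)$ therefore depends only on $\|\theta\|$, and equals its mean over the sphere of that radius. □

## 3. Generalized Bayes estimators

Put $a=p/2-k$. For $k>0$ we have $\pi_k\propto\int_0^\infty\varphi_t\,t^{a-1}dt$, so that

$$u(x)=\int u_t(x)\,\Pi(dt\mid x),\qquad \Pi(dt\mid x)\propto m_t(x)\,t^{a-1}dt. \tag{3.1}$$

Let $\mu_{x,t}$ be the probability measure proportional to $\varphi_t(x-z)g(z)\,dz$. Its mean is $u_t(x)$. Denote its covariance matrix by $V_t(x)$, and put $q_t(x)=\int\|x-z\|^2d\mu_{x,t}$. Differentiation gives

$$\nabla u_t=V_t/t,\qquad \nabla\log m_t(x)=(u_t(x)-x)/t. \tag{3.2}$$

Throughout, $C$ and $c$ denote positive absolute constants which may change from line to line. The following lemmas are proved in the Appendix.

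**Lemma 3.1.** *For all $x$ and all $t>0$:*

(a) *$0\le V_t(x)\le tI$, so that $u_t$ is $1$-Lipschitz;*

(b) *$\|x-u_t(x)\|^2\le q_t(x)\le\|x\|^2+T$, so that $\|u_t(x)\|$ and $\|u(x)\|$ are at most $2(\|x\|^2+T)^{1/2}$;*

(c) *$\|u_t(x)-u_1(x)\|\le4|t-1|\sqrt{q_1(x)}$;*

(d) *$T^2/(T+pt)\le\Gamma_g(t)\le T$.*

The next lemma bounds the posterior covariance by the improvement itself. This is what will make our errors relative.

**Lemma 3.2.** *We have $E\operatorname{tr}V_1^2(Z+G)\le13\,\Gamma_g(1)$. Moreover, $\Gamma_g(t)$ is nonincreasing and $t^{13}\Gamma_g(t)$ is nondecreasing.*

We now locate the posterior of $t$ when $\|\theta\|^2=p$. Set

$$L=a\log^2p,\quad \rho=\frac{L}{\sqrt p},\quad \tau=1+\frac Tp,\quad J=\{t>0:|t-1|\le\rho\tau\}. \tag{3.3}$$

**Lemma 3.3.** *If $p$ exceeds an absolute constant and $1\le a\le p^{1/40}$, then*

$$E\,\Pi(J^c\mid Z+\sqrt p\,U)\le Ce^{-cL}.$$

The last lemma deals with very small errors.

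**Lemma 3.4.** *If $p\ge3$, $0<k\le p/2-1$ and $T\le c/p^2$, then*

$$\Big|D_g(\sqrt p)-\frac{4k(p-2-k)}{p^2}\operatorname{tr}\Sigma^2\Big|\le Cp^{3/2}T^{9/4},\qquad |\Gamma_g(1)-\operatorname{tr}\Sigma^2|\le CT^{9/4}.$$

**Remark 3.1.** If $Z$ is multiplied by $\lambda$, and $s$ and $t$ are replaced by $\lambda s$ and $\lambda^2t$, then (2.1) and (2.2) are multiplied by $\lambda^2$. Hence Lemma 3.4 gives $\Gamma_g(t)\to0$ as $t\to\infty$. By dominated convergence $B(t)\to R_0$, so $R_0$ is the minimax risk of any spherical log-concave model.

## 4. Bayes minimax estimators

**Theorem 4.1.** *There are absolute constants $p_0$ and $K\ge19$ with the following property. Let $p\ge p_0$ and $k=p/2-a$, with $1\le a\le p^{1/40}$. Then*

$$\varepsilon:=K(a\log^2p)^{18}/\sqrt p\le1/4$$

*and, for every log-concave density $g$ on $\mathbb R^p$ with mean $0$ and every $s\ge0$,*

$$|D_g(s)-\Gamma_g(s^2/p)|\le\varepsilon\,\Gamma_g(s^2/p). \tag{4.1}$$

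*Proof.* For fixed $K$, $\varepsilon\to0$ as $p\to\infty$, uniformly in $a$. By Lemma 3.1, both sides of (4.1) are continuous at $s=0$. By scaling, we may therefore take $s^2=p$. Write $D=D_g(\sqrt p)$, $\Gamma=\Gamma_g(1)$ and

$$W=Z+G,\qquad r=\sqrt p/\|G\|,\qquad Y=Z+rG.$$

Then $Y$ has the law of $Z+\sqrt p\,U$. Lemma 3.1(d) gives

$$\Gamma\ge T^2/(p\tau),\qquad T-\Gamma\le p. \tag{4.2}$$

We must show that $|D-\Gamma|\le CL^{18}\Gamma/\sqrt p$ for large $p$. Note that $e^{-cL}$ is eventually smaller than any fixed negative power of $p$. We distinguish four ranges of $T$.

*Case 1: $T\le p^{-12}$.* We have $\operatorname{tr}\Sigma^2\ge T^2/p$ and $4k(p-2-k)=(p-2)^2-4(a-1)^2$. By Lemma 3.4, both $D$ and $\Gamma$ equal $(1+O(p^{-1/2}))\operatorname{tr}\Sigma^2$.

*Case 2: $\tau\ge\sqrt p$.* Under the joint posterior of $(t,\theta)$, the conditional law of $\|\theta\|^2/t$ given $\theta$ is $\chi^2_{2k}$. Hence $\int t^{-1}q_t(x)\,\Pi(dt\mid x)=2k\le p$. By Lemma 3.1(b),

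$$\|x-u(x)\|^2\le\int q_t(x)\,\Pi(dt\mid x)\le p(1+\rho\tau)+\Pi(J^c\mid x)(\|x\|^2+T).$$

As $\rho\tau\ge1$, Lemma 3.3, the Cauchy–Schwarz inequality and (A.2) give $E\|Y-u(Y)\|^2\le C\rho p\tau$. Therefore

$$0\le T-D\le2p+2E\|Y-u(Y)\|^2\le C\rho p\tau.$$

By (4.2), $0\le T-\Gamma\le p$ and $\Gamma\ge p\tau/4$. Thus $|D-\Gamma|\le C\rho\Gamma$.

*A reduction for the other cases.* Assume $T\ge p^{-12}$. Define $\tilde u$ as in (3.1), with $\Pi(\cdot\mid x)$ conditioned on $J$, and define $\tilde D$ as $D$, with $\tilde u$ in place of $u$. Lemma 3.1(b) gives

$$\|u(x)-\tilde u(x)\|\le4\,\Pi(J^c\mid x)(\|x\|^2+T)^{1/2}.$$

Hence $|D-\tilde D|\le Cp\tau e^{-cL}$ by Lemma 3.3. This is at most $\Gamma/\sqrt p$, since $p\tau/\Gamma\le(1+p/T)^2\le4p^{26}$. With $\zeta=\tilde u(Y)-u_1(W)$, it remains to bound

$$\tilde D-\Gamma=2E[(Z-u_1(W))\cdot\zeta]-E\|\zeta\|^2. \tag{4.3}$$

*Case 3: $T\ge p/L^8$ and $\tau\le\sqrt p$.* By Lemma 3.1(a) and (c),

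$$\|\zeta\|\le\|Y-W\|+4\rho\tau\sqrt{q_1(W)}.$$

Now $E\|Y-W\|^2=E(\|G\|-\sqrt p)^2\le2$ and $Eq_1(W)=p$, so $E\|\zeta\|^2\le CL^2\tau^2$. Since $E\|Z-u_1(W)\|^2\le p$, the absolute value of (4.3) is at most $CL^2\tau\sqrt p$. By (4.2), $\Gamma\ge p\tau/(4L^{16})$, which gives the required bound.

*Case 4: $p^{-12}\le T\le p/L^8$.* Here the Cauchy–Schwarz inequality is too crude for the first term of (4.3), and we symmetrize with a second posterior draw. Put $\mu=\mu_{W,1}$, which is the law of $Z$ given $W$, and $V=V_1(W)$. Given $W$, let $Z^*\sim\mu$ be independent of $Z$. Set

$$G^*=W-Z^*,\quad r^*=\sqrt p/\|G^*\|,\quad Y^*=Z^*+r^*G^*,\quad H=Z-Z^*.$$

Since $Y$ is a function of $(W,Z)$, and $Z$ and $Z^*$ are exchangeable given $W$,

$$2E[(Z-u_1(W))\cdot\zeta]=2E[H\cdot\tilde u(Y)]=E[H\cdot(\tilde u(Y)-\tilde u(Y^*))]. \tag{4.4}$$

Let $\mathcal E$ be the event on which

$$\|Z\|,\|Z^*\|\le L\sqrt T,\qquad \big|\|G\|-\sqrt p\big|,\ \big|\|G^*\|-\sqrt p\big|\le L, \tag{4.5}$$

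$$\int\|z\|^2d\mu\le L^2T,\qquad \int((W-z)\cdot z)^2d\mu\le L^4T, \tag{4.6}$$

$$\big|\|G\|^2-\|G^*\|^2\big|\le8L^4\sqrt T. \tag{4.7}$$

We claim that $P(\mathcal E^c)\le Ce^{-cL}$. For (4.5), use (A.2) and Gaussian concentration, noting that $(Z^*,G^*)$ has the law of $(Z,G)$. The integrals in (4.6) are the conditional expectations of $\|Z\|^2$ and $(G\cdot Z)^2$ given $W$. By Jensen's inequality and (A.2), their $L^j$ norms are at most $(Cj)^2T$ and $(Cj)^4T$, and Markov's inequality applies with $j=cL$.

For (4.7), write $\operatorname{sd}$ for the standard deviation under $\mu$. Under (4.6), Inequality (A.1) gives

$$\operatorname{sd}(\|z\|^2)\le2L\sqrt T,\quad \operatorname{sd}(W\cdot z)\le3L^2\sqrt T,\quad \operatorname{sd}(\|W-z\|^2)\le4L^2\sqrt T. \tag{4.8}$$

Here we used $W\cdot z=(W-z)\cdot z+\|z\|^2$ and $\|W-z\|^2=\|W\|^2-2(W-z)\cdot z-\|z\|^2$. Applying (A.2), given $W$, to the centered version of $\|W-z\|^2$ completes the proof of the claim.

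By Lemma 3.1(b), the event $\mathcal E^c$ contributes at most $Cpe^{-cL}\le\Gamma/\sqrt p$ to $E\|\zeta\|^2$ and to the last member of (4.4).

We now work on $\mathcal E$. Put

$$|w|_V=(w^\top Vw)^{1/2}=\operatorname{sd}(w\cdot z)\le\|w\|,\qquad \kappa=L^3\sqrt{T/p}\le1/L.$$

From (4.5), (4.7) and (4.8),

$$|r-1|,|r^*-1|\le2\rho,\quad |r-r^*|\le CL^4\sqrt T/p,\quad |G|_V,|G^*|_V\le4L^2\sqrt T.$$

Thus the vector $v=Y-Y^*=-(r-1)H+(r-r^*)G^*$ satisfies

$$\|v\|\le CL\kappa,\qquad |v|_V\le2\rho|H|_V+C\kappa^2. \tag{4.9}$$

Let $y$ lie on the segment $[Y,Y^*]$ and let $t\in J$, so that $|1/t-1|\le4\rho$. Then $\mu_{y,t}\propto e^{Q}\mu$, where

$$Q(z)=(y/t-W)\cdot z-(1/t-1)\|z\|^2/2.$$

The vector $y-W$ is a convex combination of $(r-1)G$ and $(r^*-1)G^*$. With (4.8), this gives $\operatorname{sd}(Q)\le C\rho L^2\sqrt T=C\kappa$. Lemma A.1 then yields, for every $w\in\mathbb R^p$,

$$V_t(y)\le4V,\qquad |w\cdot(u_t(y)-u_1(W))|\le C\kappa|w|_V. \tag{4.10}$$

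In particular,

$$\|\zeta\|^2\le C\kappa^2(\operatorname{tr}V^2)^{1/2}. \tag{4.11}$$

By (3.2), the derivative of $H\cdot\tilde u$ at $y$ in the direction $v$ is

$$\tilde E\big[H^\top V_t(y)v/t\big]+\widetilde{\operatorname{Cov}}\big(H\cdot u_t(y),\ v\cdot(u_t(y)-y)/t\big),$$

where the tildes refer to $t\sim\Pi(\cdot\mid y)$ conditioned on $J$. The first term is at most $C|H|_V|v|_V$ in absolute value. By (4.10), the first argument of the covariance is within $C\kappa|H|_V$ of $H\cdot u_1(W)$. Since $\|u_1(W)-y\|\le3\sqrt p$, the second argument is within $C(\kappa+\rho\sqrt p)\|v\|\le CL^2\kappa$ of $v\cdot(u_1(W)-y)$. Neither of these two reference values depends on $t$. Integrating along the segment and using (4.9), we obtain

$$|H\cdot(\tilde u(Y)-\tilde u(Y^*))|\le C\rho|H|_V^2+CL^2\kappa^2|H|_V. \tag{4.12}$$

Finally, Lemma 3.2 gives $E|H|_V^2=2E\operatorname{tr}V^2\le26\Gamma$, and (4.2) gives $\kappa^2\le L^6\sqrt{2\Gamma/p}$. Taking expectations in (4.11) and (4.12), we find that the absolute value of (4.3) is at most $CL^8\Gamma/\sqrt p$. □

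We can now state the main result. Denote by $B(t,\delta)$ the mean of $\mathcal R(\theta,\delta)$ under $N(0,tI)$.

**Theorem 4.2.** *Consider a spherical log-concave model, for instance a sample (1.1) of any size. Let $p\ge p_0$, $k$ and $\varepsilon$ be as in Theorem 4.1.*

(a) *For every $\theta$,*

$$1-\varepsilon\le\frac{R_0-\mathcal R(\theta,\delta_k)}{R_0-B(\|\theta\|^2/p)}\le1+\varepsilon.$$

(b) *The estimator $\delta_k$ is minimax and, for every $\theta$,*

$$\mathcal R(\theta,\delta_k)\le R_0-(1-\varepsilon)\frac{R_0^2}{R_0+\|\theta\|^2}.$$

(c) *For every $t>0$ and every estimator $\delta$,*

$$R_0-B(t,\delta_k)\ge(1-2\varepsilon)\,(R_0-B(t,\delta)).$$

(d) *If $E\|Z\|^4<\infty$, as is always the case under (1.1), then $\delta_{p/2-1}$ is admissible. This part holds for all $p\ge3$.*

*Proof.* Part (a) follows from Proposition 2.1 on integrating (4.1) with respect to $A$. Part (b) follows from (a), Lemma 3.1(d), the convexity of $T\mapsto T^2/(T+\|\theta\|^2)$ and Remark 3.1.

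For (c), write $\theta=\sqrt t\,G$ and $S=\|G\|^2/p$. Lemma 3.2 gives

$$\Gamma_g(tS)\ge\min(1,S^{-13})\,\Gamma_g(t)\ge(1-13|S-1|)\,\Gamma_g(t).$$

As $13E|S-1|\le19/\sqrt p\le\varepsilon$, Part (a) yields $R_0-B(t,\delta_k)\ge(1-2\varepsilon)(R_0-B(t))$. It remains to note that $B(t)\le B(t,\delta)$. Part (d) is proved in Appendix A.5. □

**Remark 4.1.** If $k/p\to\beta/2$ with $\beta<1$, Lemma 3.4 shows that $\lim_{s\to\infty}D_g(s)/\Gamma_g(s^2/p)$ tends to $\beta(2-\beta)<1$. Thus (4.1) can hold with $\varepsilon\to0$ only for exponents asymptotically equal to the harmonic one.

In a fixed dimension, we obtain exact minimaxity for large samples.

**Theorem 4.3.** *Let $p\ge3$ and $0<k\le p/2-1$. Assume that the log-concave family (1.1) has finite Fisher information, in the sense of differentiability in quadratic mean. There is an $n_0=n_0(f,p,k)$ such that, for $n\ge n_0$, $\mathcal R(\theta,\delta_k)<R_0$ for all $\theta$. In particular, $\delta_{p/2-1}$ is admissible and minimax for all large $n$.*

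*Proof.* Consider the scale invariant quantity $\Psi(g,s)=(T+s^2)D_g(s)/T^2$. By Lemma 3.4 and scaling, there is an $S=S(p,k)$ such that $\Psi$ lies between two positive constants, not depending on $g$, when $s^2\ge ST$. Also $|D_g(s)|\le C(T+s^2)$ by Lemma 3.1(b). Hence $|\Psi|\le c_2(p,k)$ everywhere.

Suppose that centered log-concave densities $g_j$ converge to $\varphi_1$ in $L^1$, and that $s_j\to s<\infty$. Then $\sup_ze^{\|z\|}|g_j(z)-\varphi_1(z)|\to0$ by [9, Proposition 2]. The corresponding functions $u$ therefore converge locally uniformly, and $D_{g_j}(s_j)\to D_{\varphi_1}(s)$ by dominated convergence. The function $m=\pi_k*\varphi_1$ is superharmonic and nonconstant, so Stein's formula [21] gives

$$D_{\varphi_1}(s)=E\big[\|\nabla m\|^2/m^2-2\Delta m/m\big]>0.$$

By compactness, there are $c_1>0$ and an $L^1$ neighborhood $\mathcal N$ of $\varphi_1$, among centered log-concave densities, on which $p/2\le T\le2p$ and $\inf_s\Psi(g,s)\ge c_1$.

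By symmetry, the Fisher information matrix is $\iota I$ for some $\iota>0$. Under $\theta=0$, the log-likelihood ratio at $h/\sqrt{n\iota}$ equals $h\cdot S_n-\|h\|^2/2+o_P(1)$, with $S_n$ tight [22, Theorem 7.2]. It is concave in $h$. The expansion is therefore uniform on compact sets and, with probability arbitrarily close to $1$, the likelihood ratio has an exponentially decaying envelope not depending on $n$. So the normalized likelihood is within $o_P(1)$ of the $N(S_n,I)$ density in $L^1((1+\|h\|)\,dh)$. It follows that $P(F_n)\to1$, where $F_n$ is the event that the density of $\sqrt{n\iota}\,Z$ given $A$ belongs to $\mathcal N$.

Put $w=p/(n\iota)$ and $\Lambda=E[\|Z\|^2\mid A]/w$. As $\bar X-\delta_0$ is a function of $A$, we have $w\Lambda\le E[\|\bar X-\theta\|^2\mid A]$. Hence $\sup_nE\Lambda^3<\infty$. The ratio $\Lambda^2(w+s^2)/(w\Lambda+s^2)$ lies between $\Lambda$ and $\Lambda^2$, and $\Lambda\ge1/2$ on $F_n$. Proposition 2.1 now gives

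$$R_0-\mathcal R(\theta,\delta_k)\ge\frac{w^2}{w+\|\theta\|^2}\Big\{\frac{c_1}4P(F_n)-c_2E\big[(\Lambda+\Lambda^2)1_{F_n^c}\big]\Big\}.$$

The expression in braces does not depend on $\theta$ and tends to $c_1/4$. □

## 5. Examples of sampling densities

**Example 1.** If $f$ is nonincreasing and log-concave, then $f(\|x\|^2)$ is log-concave. This covers the generators

$$f(t)\propto(1-t/R^2)^{\nu-1}1_{[0,R^2]}(t)\quad(\nu\ge1),\qquad f(t)\propto e^{-\gamma t^\beta}\quad(\beta>1),\qquad f(t)\propto e^{-\alpha te^t}$$

considered in [13]. The second density remains log-concave for $1/2\le\beta\le1$. Theorem 4.2 applies to samples of every size from all of them, with the same $p_0$. It includes the nonregular case $\nu=1$ of the uniform distribution on a ball. Theorem 4.3 applies to the first family when $\nu>2$, and to the other two.

**Example 2.** Let $y=\Xi\theta+\xi$, where $\xi$ has a known log-concave density $\psi$ on $\mathbb R^n$. Its coordinates may, for instance, be independent Laplace, logistic, uniform or exponential variables. Assume that the observed design $\Xi$ is independent of $\xi$, has rank $p$, and has the same law as $\Xi O$ for every orthogonal $O$. Assume also that $E\operatorname{tr}(\Xi^\top\Xi)^{-1}<\infty$.

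Take $X=\delta_0$, and let $A$ consist of $\Xi$ and the least squares residual. Then $g_A(z)\propto\psi(y-\Xi\delta_0+\Xi z)$, and Conditions (i)–(iii) hold. Thus Theorem 4.2(a)–(c) applies for $p\ge p_0$. Part (d) applies if $\operatorname{tr}(\Xi^\top\Xi)^{-1}$ has a second moment.

**Example 3.** Log-concavity cannot be omitted from Theorem 4.1. Let $e_1$ be a unit vector, and let the error equal $e_1$ with probability $\alpha$ and $0$ otherwise. Centering does not affect the posterior, and $T=\alpha(1-\alpha)$. Put $\omega=\|U-e_1\|^{2-p}$. Under the harmonic prior, the mean risk over the unit sphere is

$$(1-\alpha)E\Big(\frac{\alpha\omega}{1-\alpha+\alpha\omega}\Big)^2+\alpha E\Big(\frac{(1-\alpha)\omega}{\alpha+(1-\alpha)\omega}\Big)^2.$$

As $\omega\ge2^{2-p}$, the second term is $\alpha-O(\alpha^2)$. As $E\omega^2=\infty$ for $p\ge3$, the first term divided by $\alpha^2$ tends to infinity when $\alpha\to0$. The mean risk therefore exceeds $T$ for small $\alpha$. By Fatou's lemma, this persists after convolution of the error with a sufficiently concentrated normal density.

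Centering the error and rotating it by an observed uniform orthogonal matrix gives, in every dimension $p\ge3$, a model in which $\delta_{p/2-1}$ is not minimax. It satisfies (i)–(iii) except for log-concavity. It is not a model of independent identically distributed observations.

## 6. Concluding remarks

Above an absolute dimension, the harmonic prior gives an admissible minimax estimator for every log-concave spherically symmetric density and every sample size. Its improvement is nearly the largest possible under all the priors $N(0,tI)$ at once. The proof replaces the differential inequalities of [13] by a comparison with normal priors, carried out conditionally on the configuration of the sample.

The value of $p_0$ that this argument would produce is far too large for practical use, and we do not know whether minimaxity holds for all $p\ge3$. For $3\le p<p_0$, Theorem 4.3 leaves finitely many sample sizes undecided for each density with finite Fisher information. Small exponents $k$ with arbitrary $n$, an unknown scale, and samples from heavy-tailed densities are not covered.

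## Appendix

### A.1. Properties of log-concave densities

Convolutions of log-concave densities are log-concave. We use three further known facts.

The Brascamp–Lieb inequality [3] gives, for smooth $\phi$,

$$\operatorname{Var}_{\mu_{x,t}}\phi\le t\int\|\nabla\phi\|^2d\mu_{x,t}. \tag{A.1}$$

Under any log-concave law, a polynomial $Q$ of degree at most $2$ satisfies, for $j\ge1$,

$$(E|Q|^j)^{1/j}\le Cj^2E|Q|,\qquad\text{and hence}\qquad P(|Q|>j^2E|Q|)\le Ce^{-cj} \tag{A.2}$$

(Carbery and Wright [7]).

Finally, let $\psi$ be a log-concave density on $\mathbb R^p$ with mean $0$ and entropy $h(\psi)$. By [15, Theorem 4.1 and Corollary 4.6], for $\gamma>0$,

$$\log\int\psi^\gamma\le(1-\gamma)h(\psi)+p(\gamma-1-\log\gamma),\qquad \sup\psi\le e^p\psi(0). \tag{A.3}$$

The next lemma is a form, for quadratic tilts, of the self-concordance argument of Bubeck and Eldan [6].

**Lemma A.1.** *Let $\mu$ and $\mu'\propto e^Q\mu$ be two of the measures $\mu_{x,t}$. If $\operatorname{sd}_\mu Q\le c$, then every linear function $\phi$ satisfies*

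$$\operatorname{sd}_{\mu'}\phi\le2\operatorname{sd}_\mu\phi,\qquad |E_{\mu'}\phi-E_\mu\phi|\le4\operatorname{sd}_\mu Q\,\operatorname{sd}_\mu\phi.$$

*Proof.* For $0\le s\le1$, the probability measure proportional to $e^{sQ}\mu$ is log-concave. For a polynomial $F$ of degree at most $2$, (A.2) gives

$$\Big|\frac d{ds}\operatorname{Var}_sF\Big|=\big|E_s[(F-E_sF)^2(Q-E_sQ)]\big|\le C\operatorname{Var}_sF\,\operatorname{sd}_sQ.$$

For small $c$, the choice $F=Q$ gives $\operatorname{sd}_sQ\le2\operatorname{sd}_0Q$ on $[0,1]$. The choice $F=\phi$ then gives $\operatorname{sd}_s\phi\le2\operatorname{sd}_0\phi$. It remains to integrate $\frac d{ds}E_s\phi=\operatorname{Cov}_s(\phi,Q)$. □

**Lemma A.2.** *For $t,t'>0$ and $d=\big|\log\frac{T+pt'}{T+pt}\big|$, we have $\int\sqrt{m_tm_{t'}}\le\cosh(d/4)^{-p}$.*

*Proof.* Suppose $t<t'$. By de Bruijn's identity, $\frac d{dt}h(m_t)$ is half the trace of the Fisher information matrix of $m_t$. By the Cramér–Rao inequality, this trace is at least $p^2/(T+pt)$. Hence $h(m_{t'})-h(m_t)\ge pd/2$. For $0<b<1$, Hölder's inequality and (A.3) give

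$$\begin{aligned}\log\int\sqrt{m_tm_{t'}}&\le\frac{1+b}2\log\int m_t^{1/(1+b)}+\frac{1-b}2\log\int m_{t'}^{1/(1-b)}\\&\le-\frac{bpd}4+\frac p2\big[(1+b)\log(1+b)+(1-b)\log(1-b)\big].\end{aligned}$$

Take $b=\tanh(d/4)$. □

### A.2. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Part (a) follows from (A.1) and (3.2). Under $\mu_{x,t}$,

$$\partial_tq_t=\frac{\operatorname{Var}\|x-z\|^2}{2t^2},\qquad \partial_tu_t=\frac{\operatorname{Cov}(z,\|x-z\|^2)}{2t^2},$$

and $\operatorname{Var}\|x-z\|^2\le4tq_t$ by (A.1). Thus $0\le\partial_tq_t\le2q_t/t$ and $\|\partial_tu_t\|\le\sqrt{q_t}/t$. As $q_t$ increases to $\|x\|^2+T$, we obtain (b).

For $t\ge1$ we have $q_t\le t^2q_1$, and for $t\le1$ we have $q_t\le q_1$. Hence $\|\partial_tu_t\|\le2\sqrt{q_1}$ for $t\ge1/2$. For $t<1/2$, we use instead $\|u_t-u_1\|\le\sqrt{q_t}+\sqrt{q_1}\le2\sqrt{q_1}$. This proves (c). For (d), compare $u_t(x)$ with the linear predictor $Tx/(T+pt)$. □

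*Proof of Lemma 3.2.* We first bound third moments by a device used in work on the Kannan–Lovász–Simonovits conjecture (see Chen [8]). Fix $x$, and choose an eigenbasis of $V_1(x)$ with eigenvalues $\lambda_1\le\dots\le\lambda_p$. Let $\xi=z-u_1(x)$, with $z\sim\mu_{x,1}$. The entries of $\nabla^2u_1(x)$ are $E\xi_i\xi_j\xi_l$. Let $M_i$ be the matrix with these entries for $j,l\le i$, and zeros elsewhere. In Hilbert–Schmidt norm, (A.1) gives

$$\|M_i\|^2=\operatorname{Cov}(\xi_i,\xi^\top M_i\xi)\le\sqrt{\lambda_i}\,(4E\|M_i\xi\|^2)^{1/2}\le2\lambda_i\|M_i\|.$$

By symmetry of the tensor,

$$\|\nabla^2u_1\|^2\le3\sum_i\|M_i\|^2\le12\operatorname{tr}V_1^2=12\|\nabla u_1\|^2.$$

For fixed $Z$, expand $u_1(Z+G)$ in Hermite polynomials of $G$. Let $\alpha_j$ be the squared $L^2$ norm of the component of degree $j$, averaged over $Z$. With $S=E\operatorname{tr}V_1^2(Z+G)\le p$, we have

$$\sum\alpha_j=\Gamma_g(1),\qquad\sum j\alpha_j=S,\qquad\sum j(j-1)\alpha_j\le12S.$$

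The Cauchy–Schwarz inequality gives $S^2\le13S\,\Gamma_g(1)$, which is the first assertion.

The formula for the derivative of the minimum mean square error in Gaussian noise [20] reads $\Gamma_g'(t)=-t^{-2}E\operatorname{tr}V_t^2(Z+\sqrt t\,G)$. By scaling, the first assertion gives $0\le-t\Gamma_g'(t)\le13\Gamma_g(t)$. □

### A.3. Proof of Lemma 3.3

Put $Y=Z+\sqrt p\,U$, $t_0=\max(1,\tau/p^2)$, and $t_j=t_0e^{j/p}$ for $j\in\mathbb Z$. Since $t^{p/2}m_t(x)$ is nondecreasing in $t$, comparison with the cell $(t_0,t_1]$ gives

$$\Pi((t_{j-1},t_j]\mid x)\le e\,(t_j/t_0)^a\,m_{t_j}(x)/m_{t_0}(x).$$

Let $\mathcal J$ be the set of indices whose cell meets $J^c$. As in Walker [23], we bound each posterior probability by its square root:

$$\Pi(J^c\mid x)\le C\sum_{j\in\mathcal J}(t_j/t_0)^{a/2}e^{\ell_j(x)/2},\qquad \ell_j=\log(m_{t_j}/m_{t_0}). \tag{A.4}$$

For $j\in\mathcal J$,

$$d_j:=\Big|\log\frac{T+pt_j}{T+pt_0}\Big|\ge\log(1+\rho)-\frac1p-\frac1{p^2}\ge\frac\rho2.$$

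To use Lemma A.2, we must replace the law of $Y$ by $m_{t_0}$. We first pass to $m_1$ by a small random dilation. For a centered log-concave density $\psi$ and $0\le\alpha<1$, (A.3) gives

$$\psi((1-\alpha)x)\ge\psi(x)^{1-\alpha}\psi(0)^\alpha\ge e^{-\alpha p}\psi(x). \tag{A.5}$$

Let $\alpha$ be uniform on $[0,p^{-6}]$ and independent of $(Z,U)$, and put $\tilde Y=(1-\alpha)Y$. By (A.5), the density of $(1-\alpha)Z$ given $\alpha$ is at most $2g$. The radius $(1-\alpha)\sqrt p$ has density $p^{11/2}$ on an interval where the density of $\|G\|$ is at least $c$. Hence $\tilde Y$ has a density bounded by $Cp^6m_1$.

Let $\Omega=\{\|Y\|^2+T\le p^6t_0\}$. As $T+p\le p^3t_0$, (A.2) gives $P(\Omega^c)\le Ce^{-cp}$. On $\Omega$, (3.2) and Lemma 3.1(b) give $m_{t_0}(\tilde Y)\le e\,m_{t_0}(Y)$. Also $m_{t_j}(Y)\le e\,m_{t_j}(\tilde Y)$ by (A.5). Therefore

$$E[e^{\ell_j(Y)/2}1_\Omega]\le Cp^6\int e^{\ell_j/2}m_1.$$

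If $t_0=1$, the last integral is $\int\sqrt{m_{t_j}m_{t_0}}$. If $t_0>1$, then $\rho\tau>1$, so that $t_j\ge\rho\tau\ge pt_0$ for $j\in\mathcal J$. By (3.2) and the concavity of $\log m_{t_0}$, we have $\nabla^2\ell_j\ge-I/t_j$. Hence

$$\ell_j(x)\le E\,\ell_j(x+\sqrt{t_0-1}\,G)+1/2,$$

and Jensen's inequality gives $\int e^{\ell_j/2}m_1\le e^{1/4}\int\sqrt{m_{t_j}m_{t_0}}$. In both cases, (A.4) and Lemma A.2 yield

$$E\,\Pi(J^c\mid Y)\le Ce^{-cp}+Cp^6\sum_{j\in\mathcal J}(t_j/t_0)^{a/2}\cosh(d_j/4)^{-p}.$$

Since $t_j/t_0\le2p^2e^{d_j}$ and $a\ge1$, we have $(t_j/t_0)^{a/2}\le e^{-|j|/(2p)}(2p^2e^{d_j})^a$ for every $j$. Moreover $\log\cosh(d/4)\ge c\rho d$ for $d\ge\rho/2$, and $a=o(p\rho)$. The sum is therefore at most $Cp(2p^2)^ae^{-cL^2}$. As $a\log p=o(L^2)$, the lemma follows. □

### A.4. Proof of Lemma 3.4

All implied constants here are absolute. Put $b=T^{9/20}$, so that $b\sqrt p$ is small. By (A.2), $\gamma=P(\|Z\|>b)\le CT^{20}$. Let $Z_b$ have the law of $Z$ given $\|Z\|\le b$. Its mean $\bar z$ is $O(T^{10})$, and its covariance matrix differs from $\Sigma$ by $O(T^{10})$ in trace norm. Let $u^b$ be the function $u$ associated with $Z_b$, and put $\theta=\sqrt p\,U$.

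Suppose $\|Z\|\le b$. Then $\pi_k(\theta+Z-z)\ge\pi_k(\theta)/2$ for $\|z\|\le b$. At $x=\theta+Z$, the posterior probability $\beta$ of $\{\|z\|>b\}$ therefore satisfies

$$\beta\le4\int_{\|z\|>b}\frac{\pi_k(\theta+Z-z)}{\pi_k(\theta)}\,g(z)\,dz.$$

The spherical mean $w\mapsto E\pi_k(\sqrt p\,U+w)$ is radial and superharmonic, so it is largest at $w=0$. Hence the mean of $\beta$ over $U$ is at most $4\gamma$. By Lemma 3.1(b) and the Cauchy–Schwarz inequality, $\|u(x)-u^b(x)\|\le C\sqrt{p\beta}$. The same two tools bound the contribution of $\{\|Z\|>b\}$, and we get

$$D_g(\sqrt p)=E\big[2Z_b\cdot u^b(\theta+Z_b)-\|u^b(\theta+Z_b)\|^2\big]+O(p\sqrt\gamma). \tag{A.6}$$

Let $\ell=\log\pi_k$. Within distance $2b$ of $\theta$, its gradient is $O(\sqrt p)$, and its second and third derivatives are $O(1)$ in operator norm. For $\|x-\theta\|\le b$, the posterior density of $z$ with respect to the law of $Z_b$ is thus $1-\nabla\ell(\theta)\cdot(z-\bar z)+O(pb^2)$. As $\nabla u^b(x)$ is the posterior covariance of $z$ and $\nabla\ell(x-z)$,

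$$u^b(x)=-\Sigma\nabla\ell(\theta)+O(pb^3),\qquad\nabla u^b(x)=-\Sigma\nabla^2\ell(\theta)+O(\sqrt p\,b^3).$$

In the first term of (A.6), write $u^b(\theta+Z_b)=u^b(\theta)+\int_0^1\nabla u^b(\theta+sZ_b)Z_b\,ds$. We obtain

$$D_g(\sqrt p)=-E\big[2\operatorname{tr}(\Sigma^2\nabla^2\ell(\theta))+\|\Sigma\nabla\ell(\theta)\|^2\big]+O(p^{3/2}b^5).$$

The first assertion follows, since $b^5=T^{9/4}$ and

$$E\nabla^2\ell(\theta)=-\frac{2k(p-2)}{p^2}I,\qquad E\nabla\ell(\theta)\nabla\ell(\theta)^\top=\frac{4k^2}{p^2}I.$$

For the second assertion, the best linear predictor gives

$$\Gamma_g(1)\ge\operatorname{tr}\big(\Sigma^2(I+\Sigma)^{-1}\big)\ge(1-T)\operatorname{tr}\Sigma^2.$$

Let $\xi$ and $\xi'$ be independent copies of $Z_b-\bar z$. Conditioning also on the indicator of $\{\|Z\|\le b\}$ shows that $\Gamma_g(1)\le E\|E[\xi\mid\xi+G]\|^2+O(T^{10})$. By Jensen's inequality, the density of $\xi+G$ is at least $e^{-b^2}\varphi_1$. Hence

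$$E\|E[\xi\mid\xi+G]\|^2\le e^{b^2}\int\frac{\|E[\xi\varphi_1(x-\xi)]\|^2}{\varphi_1(x)}\,dx=e^{b^2}E\big[\xi\cdot\xi'\,e^{\xi\cdot\xi'}\big]=\operatorname{tr}\Sigma^2+O(b^6).$$

This completes the proof. □

### A.5. Proof of Theorem 4.2(d)

We use Blyth's method, in the symmetric form due to Eaton [10]. Let $k=p/2-1$ and, for $j\ge3$,

$$h_j(\theta)=\min\{1,(1-\log\|\theta\|/\log j)_+\}.$$

Let $\eta$ and $\eta'$ be independent draws from the posterior under $\pi_k$, whose expectation we denote by $E^x$. Symmetrization and the Cauchy–Schwarz inequality give

$$\|\operatorname{Cov}^x(\eta,h_j^2(\eta))\|^2\le E^x[h_j^2(\eta)]\;E^x\big[\|\eta-\eta'\|^2(h_j(\eta)-h_j(\eta'))^2\big].$$

Let $b_j$ be the excess Bayes risk of $\delta_k$ under the finite prior $h_j^2\pi_k$. It is the integral of the left side, divided by $E^x[h_j^2]$, with respect to the marginal measure of the data under $\pi_k$. The joint measure of the parameter $\theta$ and a posterior draw $\eta$ is symmetric, so

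$$b_j\le\frac2{\log^2j}\int_{\|\theta\|<j}\frac{\pi_k(\theta)}{\max(1,\|\theta\|^2)}\,E_\theta\big[\|\eta-\theta\|^41_{\{\|\eta\|\ge\|\theta\|\}}\big]\,d\theta. \tag{A.7}$$

We show that the expectation in (A.7) is bounded in $\theta$. Fix $(Z,A)$, and write $x=\theta+Z$, $\eta=x-z$ and $T=E[\|Z\|^2\mid A]$.

If $\|\theta\|^2\ge\|Z\|^2+T$, Jensen's inequality gives

$$(\pi_k*g_A)(x)\ge(\|x\|^2+T)^{-k}\ge4^{-k}\pi_k(\theta).$$

On $\{\|\eta\|\ge\|\theta\|\}$, the posterior density of $z$ is then at most $4^kg_A$, and $\eta-\theta=Z-z$.

If $\|\theta\|^2<\|Z\|^2+T$, we use $\|\eta-\theta\|\le2\|\eta\|$ on the same set. As $\pi_k$ is decreasing in the norm, the covariance inequality gives $E^x\|\eta\|^4\le\int\|x-z\|^4g_A(z)\,dz$.

In both cases, the conditional expectation is at most $C_p(\|Z\|^4+E[\|Z\|^4\mid A])$, where $C_p$ depends only on $p$. Thus $b_j=O(1/\log j)$.

Suppose that the risk of $\delta$ is nowhere larger than that of $\delta_k$. Comparing $\delta_k$ with $(\delta+\delta_k)/2$ gives

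$$\int E_\theta\|\delta-\delta_k\|^2\,h_j^2(\theta)\pi_k(\theta)\,d\theta\le4b_j\longrightarrow0.$$

Since $h_j\uparrow1$ and $\pi_k*g_A>0$, we have $\delta=\delta_k$ for almost every $(x,A)$, with $x$ under Lebesgue measure. As $X$ has a density given $A$, the two risks coincide at every $\theta$. □
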